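# Exact Feedforward Inference in Probabilistic Circuits: Necessary and Sufficient Conditions for Marginal MAP and Nested Queries over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Vergari and Van den Broeck showed that smoothness and decomposability are necessary for a feedforward pass to compute marginals under every parameterization of a circuit. They left the necessary conditions for marginal MAP open. For finite-valued variables, we characterize the structures on which one pass is exact under every parameterization, for any nesting of sums, maxima and power sums. No structural property is assumed in advance. This settles the marginal MAP question over finite domains and corrects their characterization for MAP: there are linear-size structures with an exact max-product pass whose distributions need exponentially large consistent circuits with univariate inputs.

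**Contents**

1. Introduction
2. Probabilistic Circuits and Their Sub-circuits
3. Tractable Circuits for Nested Queries
4. Tractable Circuits for Marginal MAP Queries
5. Expressive Efficiency

## 1. Introduction

A probabilistic model is useful to the extent that we can reason with it. Probabilistic circuits (PCs) make reasoning simple: a query is answered by evaluating a computational graph once, possibly after changing the operation at its sum units. The answer is guaranteed only if the graph obeys structural constraints. These constraints can make it exponentially larger, so it matters which of them are needed.

Choi et al. (2020) ask this question for structures that must answer a query under every parameterization. Their Theorem 19 says that computing marginals (MAR) forces smoothness and decomposability. Their Theorem 33 says that computing MAP forces consistency and determinism. For marginal MAP (MMAP), which contains both queries, they show that smoothness, decomposability and marginal determinism suffice, and leave necessity open. The later conditions of Wang et al. (2024) for queries that mix aggregations are also sufficient conditions.

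We make three contributions. All concern finite-valued variables and exactness under every parameterization.

First, we give necessary and sufficient conditions for every nesting of sums, maxima and power sums (Theorem 11). Necessity needs only the single query without evidence. If the query and the pass use only sums and maxima, it is enough that this one query be approximated within a fixed factor below 2.

Second, we turn these conditions into properties of individual units for MMAP, when input units are univariate and those on summed variables have at least two values in their support (Theorem 13). The characterization for MAR is one extreme case. The other shows that consistency is not necessary for MAP, contrary to Theorem 33 of Choi et al. (2020), and identifies the property that replaces it.

Third, we compare circuit sizes. For smooth and decomposable structures, marginal determinism is necessary up to a factor linear in the number of variables (Theorem 17). General exact structures can be exponentially smaller than all consistent circuits with univariate inputs (Theorem 18).

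Section 2 develops the combinatorial tools. Section 3 proves the general characterization. Section 4 specializes it to MMAP and discusses earlier work, and Section 5 studies expressive efficiency.

## 2. Probabilistic Circuits and Their Sub-circuits

### 2.1 Structure and Parameters

Let $\mathbf X=\{X_1,\dots,X_n\}$ be variables whose domains $\mathsf{val}(X_i)$ are finite and have at least two values.

**Definition 1 (Probabilistic circuit)** A *structure* $\mathcal G$ is a rooted DAG whose leaves are indicators $[X=x]$ and whose other units are sums and products. A *parameterization* puts a weight $\theta_{u,c}>0$ on each edge from a sum unit $u$ to an input $c$. In the resulting PC, unit $v$ computes a function $\mathcal C_v$, and the root computes $\mathcal C$. The size $|\mathcal G|$ is the number of edges.

Paths run downward, from a unit to its inputs. The *scope* of a unit is the set of variables below it, and the root has scope $\mathbf X$. A univariate input distribution with fixed nonempty support $S$, called a *table*, abbreviates the sum unit $\sum_{x\in S}\theta_x[X=x]$.

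A structure is *smooth on $X$* if, at each sum unit, all inputs or none have $X$ in scope. It is *decomposable on $X$* if, at each product unit, at most one input has $X$ in scope. Without qualification, these properties refer to all variables.

### 2.2 Terms, Forks and Splits

**Definition 2 (Terms and forks)** A *sub-circuit* keeps a nonempty set of inputs at each sum unit and discards the units that become unreachable from the root. It is a *term* if each of its sum units has one input. It is a *fork at $u$* if its sum unit $u$ has two inputs and all its other sum units have one. The *multiplicity* of the fork is its number of paths from the root to $u$.

Terms are the induced sub-circuits of Choi et al. (2020). A shared sum unit makes one choice, however many paths reach it.

**Definition 3 (Clashes and splits)** A circuit *mentions* $X$ if it contains an indicator of $X$. It *clashes on* $X$ if it contains indicators of two different values of $X$. A unit $u$ *splits* $X$ if two paths from $u$, sharing only $u$, end at indicators of different values of $X$.

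**Proposition 4** *In any circuit, the following hold.*

*(a) If indicators of two values of $X$ occur below $v$, then some unit that splits $X$ lies on every path from $v$ to an indicator of $X$.*

*(b) Some term clashes on $X$ if and only if some product unit splits $X$.*

*(c) Suppose no term clashes on $X$. Then a fork at $u$ clashes on $X$ if and only if $u$ splits $X$ within that fork. Such a fork exists whenever the sum unit $u$ splits $X$.*

**Proof** (a) The units lying on every path from $v$ to an indicator of $X$ form a chain starting at $v$. Let $w$ be the lowest. It is not an indicator. Suppose it does not split $X$. For a unit $g$ strictly below $w$, let $t(g)$ be the first unit after $w$ that lies on every path from $w$ to $g$.

Let $\ell,\ell'$ be indicators of different values of $X$ below $w$. There are no two disjoint paths from the inputs of $w$ to $\{\ell,\ell'\}$. By Menger's theorem, one unit $f\ne w$ meets all such paths. A unit above $f$ lies on all paths from $w$ to $\ell$ exactly when it lies on all paths from $w$ to $f$. The same holds for $\ell'$, so $t(\ell)=t(f)=t(\ell')$.

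Two indicators of the same value both differ from a third, so $t$ is constant on the indicators of $X$ below $w$. Its value belongs to the chain and is lower than $w$, a contradiction.

(b, c) Suppose $u$ splits $X$. Keep its two paths and one path from the root to $u$. By acyclicity, these meet only at $u$. Keep one arbitrary input at each remaining sum unit. The result clashes on $X$. It is a term if $u$ is a product, and a fork at $u$ otherwise.

Conversely, by (a), a term or fork that clashes on $X$ contains a unit splitting $X$ within it. That unit has at least two inputs, so it is a product or the fork's own sum unit. This proves (b). Under the hypothesis of (c), part (b) excludes the product. ■

**Proposition 5** *A structure is smooth and decomposable on $X$ if and only if every term has exactly one path from the root to an indicator of $X$.*

**Proof** The forward direction follows by induction from the leaves. For the converse, suppose two inputs of a product have $X$ in scope. Take a path from each to an indicator of $X$. If the second meets the first, let it follow the first from that point. Together with a path from the root to the product, these extend to a term with at least two paths to indicators of $X$. So the structure is decomposable on $X$.

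Now suppose a sum unit $u$ has $X$ in scope but its input $c$ does not. Extend a path from the root through $u$ and $c$ to a term. By decomposability, the side inputs of products on this path do not contain $X$. The term therefore does not mention $X$, a contradiction. ■

## 3. Tractable Circuits for Nested Queries

We first define a query class containing MAR, MAP and MMAP. We then introduce a structural property, alignment, and prove it sufficient and necessary.

### 3.1 The NEST Query Class

**Example 1** A driver observes the weather $W$, picks a route $R$, and then meets the traffic $J$. If $\mathcal C$ is the product of a probability and a non-negative utility, the maximum expected utility is $\sum_w\max_r\sum_j\mathcal C(w,r,j)$.

Power sums, as used by Liu and Ihler (2011), give these aggregations a common notation. For a *temperature* $\tau\ge0$ and numbers $a_j\ge0$, write

$$\bigoplus\nolimits^{\tau}_j a_j=\Big(\sum_j a_j^{1/\tau}\Big)^{\tau}\quad(\tau>0),\qquad \bigoplus\nolimits^{0}_j a_j=\max_j a_j .$$

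These operations are continuous, monotone and homogeneous of degree one, and they ignore zero arguments. Two aggregations at the same temperature commute. For $d\ge1$,

$$\Big(\bigoplus\nolimits^{\tau}_j a_j\Big)^d=\bigoplus\nolimits^{d\tau}_j a_j^d. \tag{1}$$

**Definition 6 (NEST query class)** Fix temperatures $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$. For *evidence* $\mathcal I=I_1\times\dots\times I_n$ with $\emptyset\ne I_i\subseteq\mathsf{val}(X_i)$, the nested query is

$$V(\mathcal I)=\bigoplus\nolimits^{\tau_1}_{x_1\in I_1}\cdots\bigoplus\nolimits^{\tau_n}_{x_n\in I_n}\mathcal C(\boldsymbol x).$$

All ones give MAR, all zeros give MAP, and zeros followed by ones give MMAP. Temperatures $1/\alpha$ followed by ones give the power sum that determines the Rényi entropy of order $\alpha\ne1$ of a marginal.

A *labeling* assigns a temperature $\tau_u$ to each sum unit $u$. Tables receive the temperature of their variable.

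**Algorithm 1** NESTQUERY$(\mathcal C,\mathcal I)$

```
for each unit v, inputs before outputs do
    if v is [X_i = x]    then P_v ← 1 if x ∈ I_i, else 0
    if v is a product    then P_v ← ∏_c P_c
    if v is a sum        then P_v ← ⊕^{τ_v}_c θ_{v,c} P_c
return P(I) := P_root
```

We write $P$ and $V$ for the values without evidence, that is, with $I_i=\mathsf{val}(X_i)$ for all $i$.

**Definition 7 (Exactness)** A labeled structure is *exact* for $\boldsymbol\tau$ if $P(\mathcal I)=V(\mathcal I)$ for every parameterization and all evidence $\mathcal I$.

### 3.2 Alignment

**Example 2** Consider $[R=0]\,L(W)+[R=1]\,L'(W)$, where $L,L'$ are distinct tables with full support. Maximizing at the root computes $\max_r\sum_w$. For $\sum_w\max_r$, two forks at the root make incompatible demands. If the tables keep the same value of $W$, the root must maximize. If they keep different values, it must add.

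In general, the first variable on which a fork clashes dictates the operation.

**Definition 8 (Alignment)** A labeled structure is *aligned* with $\boldsymbol\tau$ if it satisfies two conditions.

- **(T)** No term clashes on any variable, and every term mentions every $X_i$ with $\tau_i>0$.
- **(F)** For every fork at a unit $u$, with multiplicity $d$: if the fork has no clash, then $\tau_u=1$. Otherwise $d\,\tau_u=\tau_i$, where $i$ is the least index such that it clashes on $X_i$.

**Proposition 9** *A labeled structure aligned with $\boldsymbol\tau$ is exact for $\boldsymbol\tau$.*

To prove this, we extract one aggregation at a time from Algorithm 1.

**Proposition 10** *Let $\mathcal H$ be a labeled PC, $X$ a variable and $\tau\ge0$. Let $I\subseteq\mathsf{val}(X)$ be nonempty and contain every value of $X$ that has an indicator in $\mathcal H$. Suppose that:*

1. *no term clashes on $X$, and if $\tau>0$ then every term mentions $X$;*
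2. *every fork that clashes on $X$, at a unit $u$ and with multiplicity $d$, has $d\tau_u=\tau$.*

*Let $P$ be the output of the pass with all indicators set to 1. Let $P^x$ be its output when the indicators of $X$ are instead evaluated at $x$. Then $P=\bigoplus^\tau_{x\in I}P^x$.*

**Proof** Monotonicity gives $P^x\le P$. We distinguish three cases.

*Case 1: $\mathcal H$ does not clash on $X$.* Then $P^a=P$ for some $a\in I$, which suffices if $\tau=0$. If $\tau>0$, then $P^x=0$ for $x\neq a$. Otherwise, keeping one positive input at each positive sum unit would give a term that does not mention $X$.

*Case 2: $\mathcal H$ clashes on $X$ and $\tau=0$.* By Proposition 4(b, c), every unit that splits $X$ is a sum unit of temperature 0. At each unit of temperature 0, keep only one input attaining the weighted maximum in the computation of $P$. The resulting sub-circuit still outputs $P$, and none of its units splits $X$. By Proposition 4(a), it does not clash on $X$. Its output is therefore unchanged when $X$ is set to a suitable $a\in I$. Restoring the deleted inputs gives $P^a\ge P$.

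*Case 3: $\mathcal H$ clashes on $X$ and $\tau>0$.* We use induction on the number of units, for all positive $\tau$ at once. By Proposition 4(a), some unit $w$ splits $X$ and lies on every path from the root to an indicator of $X$. By hypothesis 1, it is a sum unit and belongs to every term.

Take a term with $d$ paths from the root to $w$. Change its choices at and below $w$ to include two paths witnessing the split. This gives a fork at $w$ of multiplicity $d$ that clashes on $X$. Hence $d\tau_w=\tau$. In particular, $\tau_w>0$ and $d$ is the same for all terms.

We next show that, for a constant $\kappa$ independent of $x$,

$$P=\kappa\,(P_w)^d,\qquad P^x=\kappa\,(P^x_w)^d. \tag{2}$$

Given a choice of one input at each sum unit, let the *degree* of $v$ be the number of surviving paths from $v$ to $w$. Suppose some degree depends on the choice, and take a lowest such unit $v$. It must be a sum unit with two inputs of different degrees. Fix choices that make $v$ reachable, and switch between these two inputs. The paths from the root to $v$ are unchanged, as are the paths from the root to $w$ that avoid $v$. So the degree of the root changes, although it is always $d$.

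Degrees are therefore well defined, and all inputs of a sum unit other than $w$ have that unit's degree. No indicator of $X$ can be reached from the root while avoiding $w$. By upward induction and homogeneity, each unit that can be so reached outputs a constant times the output of $w$ raised to the unit's degree. This proves (2).

Now let $c$ be an input of $w$. Any term or fork of the circuit rooted at $c$ extends to one of $\mathcal H$, by choosing $c$ at $w$ and making the remaining choices arbitrarily. The extension has the same indicators of $X$, so hypothesis 1 holds at $c$.

Suppose such a fork, at $u$ and with multiplicity $d'$, clashes on $X$. Then $u$ splits $X$, so every path from the root of $\mathcal H$ to $u$ passes through $w$. The extension thus has multiplicity $dd'$, and $d'\tau_u=\tau/d=\tau_w$. Both hypotheses hold at $c$ with temperature $\tau_w$, and induction gives $P_c=\bigoplus^{\tau_w}_xP^x_c$.

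Exchanging the aggregations over $c$ and $x$ yields $P_w=\bigoplus^{\tau_w}_xP_w^x$. Equations (1) and (2) finish the proof. ■

We can now prove Proposition 9. For evidence $\mathcal J$ with $P(\mathcal J)>0$, let $\mathcal H_{\mathcal J}$ be the sub-circuit keeping the inputs with positive value under $\mathcal J$. All its indicators equal 1 under $\mathcal J$. It has the same output as $\mathcal G$ under any evidence contained in $\mathcal J$. Its terms and forks are terms and forks of $\mathcal G$.

Take $\mathcal J=\{x_1\}\times\dots\times\{x_{i-1}\}\times I_i\times\dots\times I_n$. Then $\mathcal H_{\mathcal J}$ has no clash on $X_1,\dots,X_{i-1}$. Alignment therefore supplies the hypotheses of Proposition 10 for $X_i$ and $\tau_i$, and

$$P(x_1,\dots,x_{i-1},I_i,\dots,I_n)=\bigoplus\nolimits^{\tau_i}_{x_i\in I_i}P(x_1,\dots,x_i,I_{i+1},\dots,I_n).$$

If $P(\mathcal J)=0$, both sides vanish by monotonicity.

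After applying this identity for $i=1,\dots,n$, it remains to check that $P(\boldsymbol x)=\mathcal C(\boldsymbol x)$ for complete states. The two evaluations vanish at the same units. If they are positive at the root, then $\mathcal H_{\boldsymbol x}$ has no clash. Each of its sum units with two or more inputs yields a fork without a clash, and so has temperature 1. The two evaluations thus coincide. ■

Alignment is also necessary, under a weaker requirement than exactness.

**Theorem 11** *For a labeled structure over finite-valued variables and any $\boldsymbol\tau\in[0,\infty)^n$, the following are equivalent:*

*(a) it is exact for $\boldsymbol\tau$;*

*(b) $P=V$ without evidence, for every parameterization;*

*(c) it is aligned with $\boldsymbol\tau$.*

*If all temperatures of variables and units lie in $\{0,1\}$, these are also equivalent to:*

*(d) there is $\rho\in[1,2)$ such that $V/\rho\le P\le\rho V$ for every parameterization.*

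**Proof** Proposition 9 shows that (c) implies (a), and (a) clearly implies (b) and (d). By continuity, (b) and (d) persist when some weights are zero. They therefore hold for every term and fork with unit weights. We evaluate these.

A term has $P=1$ and computes a product of indicators. If it clashes, then $V=0$. Otherwise $V=\prod|\mathsf{val}(X_i)|^{\tau_i}$, the product being over the variables it does not mention. So (b) gives (T). With temperatures in $\{0,1\}$, $V$ is an integer, and (d) gives (T) as well.

A fork at $u$ with multiplicity $d$ has $P=2^{d\tau_u}$. It computes $K\,(A+B)^d$. Here $A$ and $B$ are the products of the indicators reached through the two inputs of $u$, and $K$ is the product of those reached while avoiding $u$. Its two terms compute $KA$ and $KB$, and both satisfy (T).

If the fork has no clash, its function has maximum $2^d$. Every variable of positive temperature is constant on its support, so $V=2^d$.

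If its first clash is on $X_i$, then $KAB=0$ and the function is $KA+KB$. The two terms require different values of $X_i$. Aggregating $X_n,\dots,X_i$ gives $2^{\tau_i}$, $1$ or $0$, according as $(x_1,\dots,x_{i-1})$ agrees with both terms, one, or neither. Some prefix agrees with both. Moreover, each earlier variable of positive temperature has a single value required by both. Hence $V=2^{\tau_i}$.

In either case, $P=V$ is precisely (F). With temperatures in $\{0,1\}$, both values are integer powers of 2, so (d) also forces $P=V$. ■

The constant 2 cannot be included in (d). A maximizing unit over two copies of one indicator has $P=\max(\theta,\theta')$ and $V=\theta+\theta'$.

## 4. Tractable Circuits for Marginal MAP Queries

Partition $\mathbf X$ into maximized variables $\mathbf Q$, listed first with temperature 0, and summed variables $\mathbf Z$ with temperature 1. Label each sum unit as a *max unit* (temperature 0) or a *plus unit* (temperature 1). Algorithm 1 then evaluates a sum-maximizer circuit in the sense of Choi et al. (2020, Definition 38). Their requirement that it compute MMAP, imposed for every parameterization, lies between (a) and (b) of Theorem 11. It is therefore equivalent to alignment. We now express alignment through properties of single units.

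### 4.1 Funneling

Call a unit $v$ *active at* $\boldsymbol q$ if $\mathcal C_v(\boldsymbol q,\boldsymbol z)>0$ for some $\boldsymbol z$. A sum unit is *$\mathbf Q$-deterministic* if, for each $\boldsymbol q$, at most one of its inputs is active. A circuit is *marginal deterministic* if this holds at every sum unit whose scope meets $\mathbf Q$. For $\mathbf Q=\mathbf X$, this is ordinary determinism.

**Definition 12 (Funneling)** A unit $v$ *funnels* $X$ if at most one value of $X$ has an indicator below $v$, or if a single unit other than $v$ lies on every path from $v$ to an indicator of $X$.

By Proposition 4(a), $v$ funnels $X$ exactly when it does not split $X$. This can be checked in polynomial time, by deleting each candidate unit and testing reachability.

**Theorem 13** *Suppose every input on a variable of $\mathbf Z$ is a table with at least two values in its support. A structure labeled with max and plus units is exact for MMAP if and only if:*

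*(i) it is smooth and decomposable on every variable of $\mathbf Z$;*

*(ii) every max unit is $\mathbf Q$-deterministic;*

*(iii) every product unit and every plus unit funnels every variable of $\mathbf Q$.*

*For structures satisfying (i), exactness is equivalent to (ii) and (iii) without the assumption on supports.*

**Proof** We use Theorem 11. First suppose the structure is aligned, and fix $Z\in\mathbf Z$ and a term. The term contains a table on $Z$. It cannot contain two, since their values could be chosen to clash. Keeping two values in its one table gives a fork that clashes only on $Z$. By (F), this fork has multiplicity 1. Proposition 5 now gives (i).

From here on, assume (i). By Propositions 5 and 4(b), condition (T) is equivalent to the part of (iii) about products. Assume this too. A fork at $u$ that clashes on $Z\in\mathbf Z$ has $Z$ below $u$, so it has multiplicity 1 by Proposition 5. Condition (F) therefore reduces to two statements:

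- no fork at a plus unit clashes on a variable of $\mathbf Q$;
- every fork at a max unit clashes on a variable of $\mathbf Q$.

By Proposition 4(c), the first is the part of (iii) about plus units. We show that the second is (ii).

If a fork at a max unit $u$ has no clash on $\mathbf Q$, pick $\boldsymbol q$ agreeing with its indicators. Neither of its two terms clashes, so both retained inputs of $u$ are active at $\boldsymbol q$.

Conversely, suppose two inputs of $u$ are active at $\boldsymbol q$. Keep both, keep one active input at each active sum unit below $u$, and complete these choices to a fork at $u$. Active products have only active inputs, so in this fork every indicator on $\mathbf Q$ below $u$ agrees with $\boldsymbol q$. By Proposition 4(c), the fork has no clash on $\mathbf Q$. ■

Some assumption on supports is needed for (i), because $[Z=1]\cdot[Z=1]$ is exact. Theorem 11 covers such structures as well.

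**Remark 14** Theorem 13 remains true when some variables of $\mathbf Z$ range over $\mathbb R$ and are integrated. Here each input on such a variable ranges over all bounded integrable non-negative functions that are positive exactly on a fixed measurable set containing an interval.

Indeed, once the structure is smooth and decomposable on such a $Z$, integration replaces each input on $Z$ by a constant in both $P$ and $V$, just as for a binary variable. It suffices to derive these two properties from $P=V$. By dominated convergence, we may pass to a term, say with $m$ paths to inputs on $Z$. Both $P$ and $V$ then factor over the variables. Since $0<P<\infty$, we have $m\ge1$. Let the inputs on $Z$ tend to indicators of intervals of length $\varepsilon$ that are pairwise equal or disjoint. The factor of $Z$ is $\varepsilon^m$ in $P$, and $\varepsilon$ or $0$ in $V$. Equality for all small $\varepsilon$ forces $m=1$, and Proposition 5 applies.

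### 4.2 The MAR and MAP Cases

Taking $\mathbf Q=\emptyset$ and using Theorem 11(d) strengthens Theorem 19 of Choi et al. (2020) on finite domains. One approximate query replaces exactness on all queries.

**Corollary 15** *Suppose all inputs are tables with at least two values in their support. If, for some $\rho\in[1,2)$, the sum-product pass approximates the partition function within a factor $\rho$ under every parameterization, then the structure is smooth and decomposable.*

Taking $\mathbf Q=\mathbf X$ and only max units gives the other extreme.

**Corollary 16** *The max-product pass computes MAP under every parameterization if and only if the structure is deterministic and every product funnels every variable.*

Choi et al. (2020) call a circuit *consistent* if every variable shared by two inputs of a product occurs in only one input distribution unit below that product. Funneling allows that single unit to be internal. The following example shows that their Theorem 33, which asserts the necessity of consistency, does not hold as stated.

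**Example 3** Take a graph with binary variables $A_j,B_j$ for each vertex $j$, and a variable $Y_e\in\{i,j\}$ for each edge $e=\{i,j\}$. Omitting weights, define

$$F_j=[A_j=0][B_j=0]+[A_j=1][B_j=1],$$

$$\mathcal C=\prod_{e=\{i,j\}}\big([Y_e=i]\,F_i+[Y_e=j]\,F_j\big), \tag{3}$$

where each $F_j$ is one shared unit. All sums are deterministic. The root funnels $A_j$ and $B_j$ through $F_j$, and $Y_e$ through its factor. All other products are decomposable, so the max-product pass is exact. However, if $j$ has degree at least two, then $A_j$ is shared at the root and occurs in two different input units.

### 4.3 MMAP and Beyond

For MAR, Poon and Domingos (2011) showed that completeness and consistency are necessary when every sub-network must be valid. Martens and Medabalimi (2014) characterized validity under all choices of input functions, a close precursor of Theorem 19 of Choi et al. (2020).

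For MAP, Chan and Darwiche (2006) proved determinism sufficient in smooth and decomposable circuits. Choi and Darwiche (2017) studied its necessity in that class for given parameters. Testing a pass on sub-circuits comes from this line of work.

For MMAP, sufficient conditions go back to the variable orders of Huang et al. (2006) and were relaxed to marginal determinism by Choi et al. (2020, Proposition 41). Their example of an exact circuit without marginal determinism is a plus unit that funnels the query variable. Wang et al. (2024) extend the sufficient conditions to compositions of aggregations over different semirings. We know of no earlier characterization, on unrestricted structures, for a query that mixes aggregations.

Like Theorem 19 of Choi et al. (2020), our characterization concerns one pass under all parameterizations. It does not constrain other algorithms, or circuits that are exact only for special weights.

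## 5. Expressive Efficiency

Alignment admits more structures than the earlier conditions. We now ask whether it also admits smaller representations.

### 5.1 Expressive Efficiency of Smooth and Decomposable Circuits

**Theorem 17** *Let $\mathcal G$ be smooth and decomposable, and exact for MMAP under some labeling with max and plus units. Every PC with structure $\mathcal G$ has an equivalent smooth, decomposable and marginal deterministic PC of size $O(n|\mathcal G|)$.*

**Proof** Merge identical indicators, and treat sum units with one input as plus units. Call the remaining max units and the indicators on $\mathbf Q$ *anchors*. By (F) and Proposition 4(c), every max unit splits a variable of $\mathbf Q$. By Theorem 13, no other unit does. Let $W(v)$ be the set of anchors met first on some path from $v$, so that $W(v)=\{v\}$ for an anchor.

We claim that all inputs of a plus unit $u$ have the same set $W$. Assume this for the units below $u$. By decomposability, for each input $c$ the members of $W(c)$ have disjoint scopes, which cover the variables of $\mathbf Q$ below $c$.

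Suppose $W(c)\ne W(c')$. In their symmetric difference, choose a topmost max unit $w$, or an indicator $w$ if there is no max unit. Say $w\in W(c)$. Let $X\in\mathbf Q$ be a variable that $w$ splits, or its variable if it is an indicator. By smoothness, some $w'\in W(c')$ has $X$ in scope. Disjointness of scopes puts $w'$ in the symmetric difference too. Hence $w$ is neither equal to $w'$ nor below it.

Two values of $X$ occur below $u$, because either $w$ splits $X$ or $w,w'$ are distinct indicators. By Proposition 4(a), a max unit $f$ lies on every path from $u$ to an indicator of $X$. Take a path from $u$ whose first anchor is $w$. Then $f$ lies on every continuation from $w$ to an indicator of $X$. So $w$ is a max unit, and its two disjoint continuations force $f=w$. A path whose first anchor is $w'$ now shows that $w$ equals $w'$ or lies below it. This contradiction proves the claim.

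Copy the circuit with every anchor replaced by the constant 1, and let $R_v$ be the copy of $v$. By the claim and induction,

$$\mathcal C_v=R_v\prod_{w\in W(v)}\mathcal C_w . \tag{4}$$

The scopes on the right partition the scope of $v$. The copies are smooth and decomposable, and contain only variables of $\mathbf Z$.

Rebuild the root and each input of each max unit by (4), sharing the copies and the rebuilt anchors. Constants can be absorbed into the weights of one-input sums. Any sum with several inputs whose scope meets $\mathbf Q$ is now a rebuilt max unit. Its inputs compute the same functions as before, so it is $\mathbf Q$-deterministic. Since $|W(v)|\le n$, the size is $O(n|\mathcal G|)$. ■

### 5.2 Expressive Efficiency of Circuits for MAP

General exact structures cannot be made consistent at polynomial cost.

**Theorem 18** *For infinitely many $n$, there is a structure of size $O(n)$ over $n$ binary variables such that:*

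- *the max-product pass computes MAP under every parameterization;*
- *every consistent PC with univariate input distributions and the same support has size $2^{\Omega(n)}$, whether or not it is deterministic.*

We use (3). It adapts the selector construction of Choi et al. (2020, Theorem 35), which de Colnet and Mengel (2021) also use to separate consistent from decomposable circuits. The proof adapts the rectangle method of Bova et al. (2016) to products that share variables.

**Proof** There are $\alpha>0$ and 3-regular graphs with arbitrarily many vertices $m$ in which at least $\alpha\min(|U|,m-|U|)$ edges leave each vertex set $U$ (see Hoory et al., 2006). On such a graph, (3) has $n=7m/2$ variables and size $O(m)$. It is exact by Example 3.

*Parse trees.* Let $\mathcal D$ be a consistent PC with the same support. In this proof, its input distributions remain leaves. We make its products binary, which preserves consistency and changes the size by a constant factor. A *literal* is a leaf supported on one value. A *parse tree* is obtained by unfolding $\mathcal D$ into a tree and keeping one input at each occurrence of a sum.

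By consistency, the literals of a parse tree do not contradict each other. The support consists of the states satisfying all literals of some parse tree. Say that a tree *pins* $j$ if it contains literals $A_j=a$ and $B_j=a$ for some $a$. Every parse tree pins an endpoint of every edge. Otherwise its literals would extend to a state with $F_i=F_j=0$ on that edge.

*Assigning states to units.* Let $\Omega$ consist of the words $\sigma\in\{0,1,*\}^m$ with no two adjacent stars. Interpret $0,1,*$ as $(A_j,B_j)=(0,0),(1,1),(0,1)$, and let each $Y_e$ select an unstarred endpoint. This gives a state in the support. Fix a parse tree $T_\sigma$ that it satisfies.

For each subtree, count the vertices $j$ for which it contains a literal of $A_j$. The count of $T_\sigma$ is at least $m/2$, since its pinned vertices cover all edges. Descending into the child of larger count, we reach a subtree with count in $(m/6,m/3]$. Call it the *inside* of $T_\sigma$, and call the rest the *outside*.

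For a unit $v$, let $\Omega_v$ contain the words whose inside is rooted at $v$. Within $\Omega_v$, any inside and any outside combine into a parse tree. It suffices to prove $|\Omega_v|\le2^{-cm}|\Omega|$ for an absolute constant $c>0$.

*Full edges.* Call an edge $\{i,j\}$ *full* if $(\sigma_i,\sigma_j)$ takes all four values $(0,*),(1,*),(*,0),(*,1)$ on $\Omega_v$. The corresponding trees pin the unstarred endpoint. Thus both literals of each of $A_i,B_i,A_j,B_j$ occur among the trees of $\Omega_v$.

If a variable is in the scope of $v$, consistency forces any leaf for it in an outside to be its unique leaf below $v$. So if it also occurs in some outside, its two literals cannot both occur. Each of the four variables of a full edge therefore occurs either only in insides or only in outsides.

We show that all four are on the same side. If $A_i$ and $B_i$ were on different sides, combining trees with patterns $(0,*)$ and $(1,*)$ would give a tree that pins neither endpoint. The same applies to $A_j$ and $B_j$. If the variables of $i$ were inside and those of $j$ outside, combine an inside of pattern $(*,0)$ with an outside of pattern $(0,*)$. Again neither endpoint would be pinned.

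*Counting.* Fix $\sigma\in\Omega_v$. Let $S$ be the set of $j$ with a literal of $A_j$ inside $T_\sigma$. Let $O$ be the set of $j\notin S$ with such a literal outside. Both sets have at least $m/6$ elements, and no path of full edges joins them. Apply expansion to the vertices reachable from $S$ along full edges. At least $\alpha m/6$ edges are not full.

Among these, greedily select $k\ge\alpha m/78$ edges such that endpoints of different selected edges are distinct and non-adjacent. This is possible because each selection excludes at most 13 edges. For each selected edge, fix one of the four patterns that $\Omega_v$ omits.

Draw a uniform word from $\Omega$. For a selected edge, condition on all vertices other than its endpoints and their neighbors. At most $3^6$ completions remain. One of them realizes the fixed pattern, by setting the other neighbors to 0. The conditioning includes the endpoints of all other selected edges, so the chain rule gives

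$$|\Omega_v|/|\Omega|\le(1-3^{-6})^{k}.$$

The sets $\Omega_v$ cover $\Omega$, so $\mathcal D$ has exponentially many units in $m$, and hence in $n$. ■

With plus units, determinism can also cost exponential size. A standard counting argument shows this.

**Proposition 19** *Let $L_i$ be full-support tables on distinct binary variables. The structure $\sum_{i=1}^nL_i(X_i)$, with a plus unit at the root, is exact for MAP. For some real parameters, every deterministic PC computing the same function has at least $2^n$ weights, counting table entries.*

**Proof** Exactness follows from Theorem 13, since the root funnels $X_i$ through $L_i$. Take unit weights at the root and algebraically independent positive table entries. The $2^n$ values of the function are pairwise non-proportional linear forms in these entries. By unique factorization, their logarithms are linearly independent over $\mathbb Q$. Every positive value of a deterministic PC is a product of its weights, so the logarithms of those weights must span a space of dimension at least $2^n$. ■
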